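# On the Choice of Kernel in the STEP-GP Method: Sharp Smoothness Thresholds between Convergence and Divergence for Convex Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

This technical note asks which kernels make the STEP-GP algorithm converge on convex sharing problems. The algorithm runs the Alternating Direction Method of Multipliers (ADMM), but replaces an agent's reply by a Gaussian process (GP) prediction when the predicted variance is below a geometrically decreasing threshold. Its existing analysis takes this variance to be the true mean square error. We drop that assumption.

If replies contain the value and the gradient of the Moreau envelope, the critical Matérn smoothness is $\nu=3$ in every dimension. Below it, the algorithm converges for arbitrary convex costs once the initial threshold is small enough. Above it, and for the squared exponential kernel, the iterates can be unbounded on a smooth, strongly convex problem with one agent, however small the initial threshold. If replies contain only the gradient and the variable is scalar, the critical smoothness is $\nu=23/5$.

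## 1. Introduction

This note continues the convergence analysis of STEP-GP given by Duarte, Nghiem and Wei [1]. The method goes back to Stathopoulos and Jones [2], whose coordinator avoids queries by guessing the gradient of an agent's Moreau envelope from a set known to contain it. Nghiem, Stathopoulos and Jones [3] replaced this set by a GP model, whose variance decides when to query. Querying rules and quantized variants were developed in [4, 5, 6].

The work in [1] proves geometric convergence in expectation by equating the mean square prediction error with the GP variance. This is justified if the envelope is a sample of the GP. However, an envelope has a Lipschitz gradient with a known constant, whereas the gradient increments of a Matérn or squared exponential GP are nondegenerate Gaussians. No distribution of convex costs produces such a process. It is therefore natural to ask: *for which kernels is the variance a safe trigger for all convex agents?*

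We treat two reply formats. In the table, $\nu>1$ is the Matérn smoothness and $\nu=\infty$ is the squared exponential kernel.

| Reply | Dimension | Converges (Theorem 2) | Can diverge (Theorem 4) |
|---|---|---|---|
| value and gradient (VG) | any $p$ | $\nu<3$ | $3<\nu\le\infty$ |
| gradient only (G) | $p=1$ | $\nu<23/5$ | $23/5<\nu\le\infty$ |
| gradient only (G) | $p\ge2$ | $\nu<3$ | $23/5<\nu\le\infty$ |

The source of the first threshold is visible for $p=1$ and $\nu$ near 3. Let $\tau$ be the tolerated standard deviation. Two replies at distance $\tau$, on opposite sides of a kink of the proximal map, force a third derivative of order $1/\tau$ on the model. The gradient error at distance $t$ is then about $t^2/\tau$, and the model is trusted up to $t\approx\tau^{1/(\nu-1)}$. That error is large when $\nu>3$. The main work is to show that one fixed convex cost leads the algorithm into this situation infinitely often.

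Interpolation of functions rougher than the kernel is studied in [7, 8, 9], with guarantees for point sets that fill the domain, typically quasi-uniformly. Our points are chosen by the algorithm and cluster at exponentially different scales. The closest negative result we know is Yarotsky's [10]: expected improvement with certain analytic kernels can miss a global minimum for lack of exploration. Here the problem is strongly convex, and failure begins at a finite smoothness. To our knowledge, neither convergence of STEP-GP for general convex costs nor its divergence has been proved before.

Our proofs borrow Whitney's extension method [11], resisting oracles [12], polynomial limits of kernel interpolants [13], and a determinant argument from greedy approximation [14]. Section 2 collects known results and Section 3 states the problem. Sections 4 and 5 prove convergence and divergence, respectively.

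## 2. Preliminary Results

### 2.1. Inexact Douglas–Rachford Iteration

For closed proper convex functions $f,\tilde h$, put $R_f=2\,\mathrm{prox}_f-I$ and $T=\frac12(I+R_{\tilde h}R_f)$. These maps are nonexpansive.

**Theorem 1** (see [15]). *If $T$ has a fixed point and $\sum_k|z^{k+1}-Tz^k|<\infty$, then $z^k$ converges to a fixed point $z^\infty$, and $\mathrm{prox}_f(z^\infty)$ minimizes $f+\tilde h$.*

### 2.2. Kernel Interpolation

Let $K$ be an isotropic Matérn or squared exponential kernel on $\mathbb R^p$, with fixed amplitude and length scale. Let $H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. For finite $\nu$, it is the Sobolev space $H^{\nu+p/2}$ with an equivalent norm [16].

The *reply* of a function at a point is its value and gradient in format VG, and its gradient in format G. For a finite set $X$, let $H_X$ consist of the elements of $H$ with zero replies on $X$. Under a centered prior, the posterior mean is the minimum-norm element with the observed replies, which we call the *interpolant*. On $H$, interpolation is an orthogonal projection $I_X$. We use four standard facts.

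**(K1)** The trace of the posterior covariance of the gradient is
$$\sigma_X(z)^2=\sum_{l=1}^p\sup\{|\partial_l\varphi(z)|^2:\varphi\in H_X,\ \|\varphi\|\le1\}.$$
Hence $|\nabla\varphi(z)-\nabla I_X\varphi(z)|\le\sigma_X(z)\|\varphi\|$ for $\varphi\in H$.

**(K2)** $H$ embeds in the Hölder space $C^{m,\eta}$ if $m+\eta<\nu$. By Rolle's theorem, a function $w$ with $m+1$ zeros in an interval of length $L$ satisfies $|w|\le[w^{(m)}]_\eta L^{m+\eta}$ there. Consequently, if $z$ and $l$ points of $X$ lie on a segment of length $L$, then
$$\sigma_X(z)\le CL^s\qquad(0<s\le l,\ s<\nu-1).\tag{1}$$

**(K3)** Let $\nu<\infty$ and $r\le1$. Suppose $\varphi$ is supported in $N$ balls of radius $O(r)$, and $|D^j\varphi|\le Mr^{-j}$ for $j\le\lceil\nu+p/2\rceil$. Interpolating between integer Sobolev norms gives $\|\varphi\|\le C\sqrt N\,Mr^{-\nu}$.

**(K4)** The spectral density is positive, so no nonzero compactly supported distribution of order $m<\nu$ annihilates $H$. Thus $H$ is dense in $C^m$ of any box, and distinct derivative evaluations of order below $\nu$ are linearly independent on $H$.

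## 3. Problem Formulation

The sharing problem is to minimize $\sum_{i=1}^nf_i(x_i)+h(\sum_ix_i)$ over $x_i\in\mathbb R^p$, where all costs are closed, proper and convex. Dividing the costs by the penalty parameter, we take $\rho=1$. The Moreau envelope
$$F_i(z)=\min_x\{f_i(x)+\tfrac12|x-z|^2\}$$
is then convex with a 1-Lipschitz gradient. With bars denoting averages over agents, the iteration of [1] is
$$\begin{aligned}
\bar y^{k+1}&=\arg\min_{y}\{h(ny)+\tfrac n2|y-\bar x^k-u^k|^2\},&z_i^k&=x_i^k-\bar x^k+\bar y^{k+1}-u^k,\\
x_i^{k+1}&=z_i^k-\beta_i^k,&u^{k+1}&=u^k+\bar x^{k+1}-\bar y^{k+1}.
\end{aligned}$$
If agent $i$ is queried, its reply is stored and $\beta_i^k=\nabla F_i(z_i^k)$. Otherwise $\beta_i^k$ is the gradient at $z_i^k$ of the interpolant of its stored replies.

Let $\sigma_i^k=\sigma_X(z_i^k)$, where $X$ is the set of earlier query points of agent $i$. Rule (6) of [1] queries as few agents as possible subject to
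$$\sum_{i\text{ not queried}}(\sigma_i^k)^2<\psi^k=\tau_k^2.$$
We take $\tau_k=\tau_0\alpha^k$ with $0<\alpha<1$ and $0<\tau_0\le1$; the schedule in [1] has $\tau_0=1$. We use the solution that queries the largest variances first. Then
$$\text{not queried}\ \Rightarrow\ \sigma_i^k<\tau_k,\qquad\text{queried}\ \Rightarrow\ \sigma_i^k\ge\tau_k/\sqrt n.\tag{2}$$

Put $f(x)=\sum_if_i(x_i)$ and $\tilde h(y)=h(\sum_iy_i)$. Since $u^{k+1}=-\bar\beta^k$, the updates give $z^{k+1}=\frac12\big(z^k+R_{\tilde h}(z^k-2\beta^k)\big)$. Therefore
$$|z^{k+1}-Tz^k|\le\Big(\sum_i|\beta_i^k-\nabla F_i(z_i^k)|^2\Big)^{1/2}.\tag{3}$$
As in [1], we assume that a saddle point exists, so $T$ has a fixed point $z^*$. The *size* of the problem is
$$B=\max_i\{|z^0-z^*|,\ |F_i(z_i^*)|,\ |\nabla F_i(z_i^*)|\}.$$

## 4. Convergence Analysis of STEP-GP with Rough Kernels

Throughout this section, either $1<\nu<3$, or the format is G with $p=1$ and $3\le\nu<23/5$.

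### 4.1. Preliminaries

Let $F$ have a 1-Lipschitz gradient, and let $Y$ be a set of $N$ points. Let $F^{(t)}$ be the convolution of $F$ with an even mollifier of radius $t$. Then
$$|F^{(t)}-F|\le Ct^2,\qquad|\nabla F^{(t)}-\nabla F|\le Ct,\qquad|D^jF^{(t)}|\le C_jt^{2-j}\quad(j\ge2).$$
Let $\chi_t$ equal 1 near $Y$, vanish outside the $t$-neighborhood of $Y$, and satisfy $|D^j\chi_t|\le C_jt^{-j}$. For dyadic $r\le1$, define
$$\Phi_r=\chi_1F^{(1)}+\sum_{t\text{ dyadic},\ r\le t<1}\chi_t\,(F^{(t)}-F^{(2t)}).$$
This function equals $F^{(r)}$ near $Y$.

Let $A$ be the maximum over $Y$ of $|F|+|\nabla F|$ in format VG, and of $|\nabla F|$ in format G. In format G we also subtract from $F^{(1)}$, in the first term, a constant on each component of the 1-neighborhood of $Y$. This makes it $O(N(1+A))$ there and does not change the replies. In both formats, (K3) gives
$$\|\Phi_r\|\le CN^{3/2}\Big(1+A+\sum_{t\text{ dyadic},\ r\le t<1}t^{2-\nu}\Big).\tag{4}$$

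### 4.2. Upper Bound on the Prediction Error

Let $A_i^k$ be the quantity $A$ for $F_i$ and the points $z_i^0,\dots,z_i^k$.

**Lemma 1.** *There are $\lambda>0$ and $C$, depending only on the kernel, $n$ and $p$, such that*
$$|\beta_i^k-\nabla F_i(z_i^k)|\le C(k+1)^{3/2}(1+A_i^k)\,\tau_k^\lambda.$$
*One can take $\lambda=3-\nu$ if $2<\nu<3$, and any fixed $\lambda<1$ if $\nu\le2$.*

*Proof:* Assume that the agent is not queried, and drop the indices. Let $X$ be its set of query points and $Y=X\cup\{z\}$. If $\varphi\in H$ has the replies of $F$ on $X$, then (K1) and (2) give
$$|\beta-\nabla F(z)|\le|\nabla\varphi(z)-\nabla F(z)|+\tau\|\varphi\|.\tag{5}$$
Given $l+1$ collinear points of $X$, apply (1) and (2) to the one queried last. Their diameter is at least
$$c\,\tau^{1/s}\qquad(0<s\le l,\ s<\nu-1).\tag{6}$$

*Case $\nu<3$.* Take $s=1$ if $\nu>2$, and $s=(\nu-1)/2$ otherwise. By (6), there is a dyadic $r\asymp\tau^{1/s}$ for which $X$ is $4r$-separated. At each point of $X$, add to $\Phi_r$ the affine Taylor polynomial of $F-F^{(r)}$, cut off at radius $r$. The resulting $\varphi$ has the required replies.

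The correction has $j$-th derivatives $O(r^{2-j})$, hence norm $O(\sqrt N r^{2-\nu})$. Also $|\nabla\varphi(z)-\nabla F(z)|\le Cr$. The sum in (4) is $O(\tau^{2-\nu})$ if $\nu>2$ and $O(\log(2/\tau))$ otherwise, so (5) gives the claim.

*Case $p=1$, format G, $3\le\nu<23/5$.* Fix a noninteger $s\in(1,\nu-1)$ and put $m=\lfloor s\rfloor\le3$. By (6), there is a dyadic $r\asymp\tau^{1/s}$ such that no interval of length $16r$ contains $m+2$ points of $X$. Split $X$ into clusters at gaps longer than $4r$. Each cluster has at most $m+1$ points.

The function $F'-(F^{(r)})'$ is 2-Lipschitz and of size $O(r)$. Use (6) with exponent $l$ for $2\le l\le m$. On consecutive points of a cluster, its divided differences of orders $1,2,3$, when present, are $O(1)$, $O(\tau^{-1/2})$ and $O(\tau^{-1/2-1/3})$. Within distance $r$ of the cluster, its interpolating polynomial is therefore $O(E)$, where
$$E=r+r^2\tau^{-1/2}+r^3\tau^{-5/6}.$$

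For each cluster, take the antiderivative of this polynomial that vanishes at a cluster point. Multiply it by a cutoff at scale $r$ equal to 1 near the cluster, and add it to $\Phi_r$. The total correction has derivative $O(E)$ and norm $O(\sqrt NEr^{1-\nu})$. By (4) and (5), the error is at most
$$CN^{3/2}(1+A)\big(\tau+E\,\tau^{1-(\nu-1)/s}\big).$$
Since $3/s>3/(\nu-1)>5/6$, we have $E\le C\tau^{\lambda_0}$ with $\lambda_0>0$ independent of $s$. It remains to take $s$ close to $\nu-1$. □

### 4.3. Convergence and Rate of Convergence

**Theorem 2.** *In format G, $z^k$ converges to a fixed point of $T$, and $x^k$ converges to a solution. In format VG, the same holds under any one of the following conditions:*

1. *the iterates are bounded;*
2. *the costs $f_i$ are Lipschitz;*
3. *$\tau_0\le\tau^*$, where $\tau^*>0$ depends only on $B,n,p,\alpha$ and the kernel.*

*If, in addition, $|Tz-z^*|\le a|z-z^*|$ for all $z$ and some $a<1$, then $|z^k-z^*|=O(q^k)$ for every $q>\max(a,\alpha^\lambda)$.*

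*Proof:* Put $R_k=\max_{j\le k}|z^j-z^*|$ and $\epsilon_k=(k+1)^{3/2}\tau_k^\lambda$. By (3) and Lemma 1,
$$R_{k+1}\le R_k+C\epsilon_k(1+\max_iA_i^k).$$
In format G, or under condition 2, we have $A_i^k\le C(1+R_k)$. Since $\sum\epsilon_k<\infty$, the sequence $R_k$ is bounded.

In general, $A_i^k\le C_B(1+R_k^2)$. For small $\tau_0$, induction then gives $R_k\le B+1$.

Thus the iterates are bounded in every case, and the errors are $O(\epsilon_k)$. Theorem 1 gives convergence. The rate follows by iterating $|z^{k+1}-z^*|\le a|z^k-z^*|+C\epsilon_k$. □

### 4.4. Number of Queries

It is suggested in [1] that every agent is queried at every iteration once the threshold is small. Safe kernels can do much better.

**Theorem 3.** *Let $\nu>2$ and $z^k\to z^*$. Suppose that each $F_i$ is $C^\infty$ near $z_i^*$, and that $|Tz-z^*|\le a|z-z^*|$ near $z^*$ with $a<\alpha$. Then $|z^k-z^*|=O(\alpha^k)$, and each agent is queried $O(\log k)$ times in the first $k$ iterations.*

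*Proof:* All but finitely many query points of agent $i$ lie near $z_i^*$. Hence one element of $H$ has all its replies and agrees with $F_i$ near $z_i^*$. By (K1) the errors are $O(\alpha^k)$, and by (3) so is $|z^k-z^*|$.

Fix $0<\eta<\min(1,\nu-2)$. The map $W(z)=\nabla_zK(\cdot-z)\in H^p$ is of class $C^{1,\eta}$. Fix $N$ with $(1+\eta)(N-p-1)>(1+\eta/2)N$.

Suppose the agent is queried at $N$ points $x_j$ during iterations $k$ to $(1+\eta/2)k$. By (2), each $W(x_j)$ is at distance at least $c\alpha^{(1+\eta/2)k}$ from the span of the earlier ones. These vectors therefore span a volume of at least $c\alpha^{(1+\eta/2)kN}$.

By Taylor expansion at $z_i^*$, they also lie within $C\alpha^{(1+\eta)k}$ of a subspace of dimension $p+1$. The volume is thus at most $C\alpha^{(1+\eta)k(N-p-1)}$, a contradiction for large $k$. Finally, $O(\log k)$ such windows cover the first $k$ iterations. □

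## 5. Divergence Analysis of STEP-GP with Smooth Kernels

In format VG, let $3<\nu\le\infty$ and fix $0<\eta<\min(1,\nu-3)$. In format G, let $23/5<\nu\le\infty$ and fix $3/5<\eta<\min(1,\nu-4)$.

### 5.1. Preliminaries

Take $n=1$, $h=0$, $x^0=(1,0,\dots,0)$, and an envelope $F(z)=g(z_1)+|z_\perp|^2/4$. Then $x^k=z^k$ and $z^{k+1}=z^k-\beta^k$.

For data on the first axis, uniqueness makes the interpolant even in $z_\perp$. The iterates therefore stay on this axis, which we identify with $\mathbb R$. The restriction of $H$ to the axis is the space $H_1$ of the one-dimensional kernel with the same $\nu$. Minimum-norm extensions from $H_1$ are even, so the interpolant restricts to the interpolant in $H_1$. From now on, interpolants and norms refer to $H_1$.

Let $s_X\le\sigma_X$ be the posterior standard deviation of the derivative along the axis. Queries are still decided by $\sigma_X$. Write $s_k$ for $s_X(z^k)$ before the decision at iteration $k$.

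**Lemma 2.** *Let $X_0$ be finite and $x\notin X_0$. Let $Y$ consist of at most four points sufficiently close to $x$. Let $\Pi$ be a polynomial of degree at most five with coefficients bounded by $M$. The interpolant with the replies of $\Pi(\cdot-x)$ on $Y$ and zero replies on $X_0$ has norm at most $C(X_0,x)M$.*

*Proof:* For finite $\nu$, multiply $\Pi(\cdot-x)$ by a fixed cutoff. For $\nu=\infty$, express the replies on $Y$ as divided differences, which are $O(M)$. As $Y$ shrinks to $x$, these functionals converge in norm to nonzero multiples of successive derivatives at $x$. By (K4), their Gram matrix, taken together with the reply functionals on $X_0$, stays uniformly invertible. □

**Lemma 3.** *There is $\vartheta>0$, depending only on the kernel and $\alpha$, such that every convergent run satisfies $s_k\ge c\vartheta^k$ at its query times, for some $c>0$.*

*Proof:* For finite $\nu$, (1) and (2) give $\mathrm{dist}(z^k,X)\ge c\tau_k$. A bump of this radius gives $s_k\ge c\tau_k^{\nu-1}$ by (K3).

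For $\nu=\infty$, normalize $K(y)=e^{-|y|^2/2}$ and translate $z^k$ to 0. Put $N=|X|\le k$ and $w(t)=\prod_{x\in X}(t-x)$. For a unit vector $\varphi\in H_X$, each $\partial_l\varphi$ vanishes on $X$, and its $N$-th derivative along the axis is bounded by $\sqrt{(2N+1)!!}$. The interpolation remainder formula gives
$$\tau_k^2\le p\,w(0)^2\,(2N+1)!!/N!^2\le p\,3^Nw(0)^2/N!.$$
The functions $t^je^{-t^2/2}/\sqrt{j!}$ are orthonormal in $H_1$. Testing with $t\,w(t)^2e^{-t^2/2}$ gives
$$s_k\ge\frac{w(0)^2}{\sqrt{(2N+1)!}\,\prod_{x\in X}(1+|x|)^2}\ge\frac{\tau_k^2}{p\,8^N\prod_{x\in X}(1+|x|)^2}.$$
On a convergent run the product is $O(4^N)$, so $\vartheta=\alpha^2/32$ works. □

The next lemma concerns format VG and the cubic
$$\Pi_d(t)=\frac{t^3}{6d}-\frac{t^2}{12}.$$
It shows that one further reply does not erase this cubic from the model.

**Lemma 4.** *Let $X_0$ be finite and $x\notin X_0$. Let $\Psi$ interpolate the replies of $\Pi_d(\cdot-x)$ at $x$ and $x+d$, and zero replies on $X_0\cup\{x+D\}$. If $D$ and $\delta=d/D$ are small enough, then*
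$$\Psi'(x+Du)\ge\frac{D^2}{d}\Big(\frac{u^2}3-C_1u^{2+\eta}\Big)\qquad(\delta\le u\le1),$$
*where $C_1$ depends only on the kernel and $\eta$.*

*Proof:* Put $V(u)=dD^{-3}\Psi(x+Du)$. It agrees to first order with $u^3/6-\delta u^2/12$ at $0$ and $\delta$. Hence the six quantities
$$V[0],\quad V[0,0],\quad V[0,0,\delta],\quad V[0,0,\delta,\delta],\quad V(1),\quad V'(1)\tag{7}$$
are bounded. As functionals, they are bounded by the $C^3[0,1]$ norm. They also determine a quintic, with uniform bounds as $\delta\to0$.

Let $\nu'=\min(\nu,11/2)$. We claim that $\|\Psi\|\le C_0D^{3-\nu'}/d$, with $C_0$ independent of $X_0$ and $x$. If $\nu\le11/2$, cut off $\Pi_d$ at radius $D/2$ and use (K3). Otherwise, apply Lemma 2 to the quintic determined by (7). This gives $\|\Psi\|\le C(X_0,x)D^{-2}/d$, which is at most $D^{-5/2}/d$ for small $D$.

Split $\Psi\in H^{\nu'+1/2}$ at frequency $1/D$ and apply the Cauchy–Schwarz inequality to each part. In the variable $u$, the high-frequency part has $C^{3,\eta}$ norm at most $CD^{\nu'}\|\Psi\|$, because $3+\eta<\nu'$. The sixth derivative of the low-frequency part has the same bound, because $\nu'<6$.

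So $V$ is a quintic plus a function bounded in $C^{3,\eta}[0,1]$. By (7), the quintic is bounded too, and hence $[V''']_\eta\le C_1$. Finally, $V'(u)-(3u^2-\delta u)/6$ has three zeros in $[0,\delta]$, and (K2) applies. □

Fix $b\in(0,1/200]$ with $10b<\vartheta$ and, in format VG, $C_1(5b)^\eta\le1/6$.

The *slope* of $g$ means $1-g''$, the derivative of the proximal map $z-g'(z)$. Call $g\in C^2(\mathbb R)$ *admissible* if its slope lies in a compact subset of $(b,3/4)$ in format VG, or of $(0,3/4)$ in format G. A *history* is a finite initial part of a run whose replies come from an admissible function, and in which no replied derivative is zero.

We perturb admissible functions as follows. A smooth function $\omega$ on a compact interval can be extended to one of compact support by bending it slowly back to zero. Its second derivative then stays arbitrarily close to the convex hull of 0 and its original range. The rescaling
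$$\omega_d(z)=d^2\omega((z-x)/d)$$
shrinks the support and preserves this range.

### 5.2. Forcing One Large Iterate

**Lemma 5.** *For every $R$, every history extends to a history with an iterate outside $[-R,R]$.*

*Proof:* Let $g$ be admissible and fit the history. Enlarge $R$ so that $(-R,R)$ contains all past iterates and the minimizer of $g$.

**Step 1: a convergent continuation.** The minimizer is not a query point, so a local perturbation makes the slope there equal to $3b$. By (K4), we can replace $g$ on $[-R,R]$ by a $C^2$-close element of $H_1$ with the same stored replies. We still call it $g$. Its restriction to $[-R,R]$ extends to an admissible function.

Continue the run with the replies of $g$. Whenever a new query would receive derivative zero, add to $g$ a tiny element of $H_1$ that changes this derivative and no earlier reply. With summably small changes, the limit, again called $g$, fits all replies and remains admissible on $[-R,R]$. Its slope at its minimizer $z^*$ is within $b/2$ of $3b$.

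If the run leaves $[-R,R]$, we are done. Otherwise $e_k=|z^k-z^*|$ satisfies $e_{k+1}\le\frac34e_k+\|g\|\tau_k$, so $z^k\to z^*$. There are infinitely many queries, because $z^*$ is not a query point and so $\sigma_X(z^*)>0$ for each finite data set $X$.

We claim that
$$e_k\le8\|g\|s_k\quad\text{at infinitely many query times.}\tag{8}$$
Let $k<k'$ be late consecutive query times, and let $X$ be the data set after iteration $k$. A unit vector with zero replies on $X$ has two critical points near $z^*$, so its second derivative is $o(1)$ there. Thus $s_X$ is $o(1)$-Lipschitz on an interval containing $z^*$ and all iterates from time $k$ on. For $k\le j<k'$,
$$e_{j+1}\le4be_j+\|g\|s_X(z^j)\le5be_j+\|g\|s_X(z^*).$$
It follows that
$$e_{k'}\le(5b)^{k'-k}e_k+2\|g\|s_{k'}+e_{k'}/4.$$
If (8) failed, we would get $e_{k'}\le(10b)^{k'-k}e_k$ for all late pairs. Then $s_k=O((10b)^k)$ at query times, contradicting Lemma 3.

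**Step 2: stalling the algorithm.** Take a small $r>0$. Choose a time satisfying (8) so late that $x=z^k$ and two earlier query points lie within $r$ of $z^*$. Keep the run up to this query, and let $X_0$ be the set of earlier query points.

Choose a unit vector $\varphi$ with zero replies on $X_0$ and $\varphi'(x)=s_k$. For $0<\varepsilon\le s_k$, answer the query at $x$ with the reply of
$$g-\frac{g'(x)+\varepsilon}{s_k}\,\varphi.$$
The new interpolant $\mu$ satisfies $\mu'(x)=-\varepsilon$. By (8), it also satisfies $\|\mu-g\|\le10\|g\|+1$.

The function $\mu-g$ has zero replies on $X_0$. By Rolle's theorem, $(\mu-g)^{(j)}=O(r^{3-j})$ within $3r$ of $z^*$, for $j=1,2$ and, in format VG, also for $j=0$. Let $\chi$ be a cutoff at scale $r$, supported there and equal to 1 within $2r$ of $z^*$. Define
$$g_\varepsilon=g+\chi(\mu-g)\ \text{ in format VG},\qquad g_\varepsilon'=g'+\chi(\mu'-g')\ \text{ in format G}.$$
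For small $r$, the function $g_\varepsilon$ is admissible and fits all replies. On $[x-r,x+r]$, it has the replies of $\mu$ and its slope lies in $[2b,4b]$.

Now fix $x$, $X_0$ and $r$, and let $\varepsilon\to0$. Constants below may depend on the fixed objects, but not on $\varepsilon$.

Until the next query, the iterates increase within $[x+\varepsilon,x+2\varepsilon]$. There $\sigma_X\asymp\varepsilon$, by (1) and Lemma 2 with $\Pi=t^2$. The next query is therefore made at a point $x+d$ with $d\asymp\varepsilon$, at a time when the threshold is of order $d$.

In the coordinate $u=(z-x)/d$, the map $z\mapsto z-\mu'(z)$ becomes a map $L$ with $L(0)\le1\le L(1)$. Hence
$$1+2b(u-1)\le L(u)\le1+4bu\qquad(1\le u\le r/d).\tag{9}$$

**Step 3: inserting a kink.** We construct replies depending on a parameter $\theta\in[0,1]$. Let $S_\theta$ be the resulting iteration map between queries, in the coordinate $u$. We also choose a distance $D$ and put $U=D/d$. All $o(\cdot)$ terms are uniform for $1\le u\le U$.

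*Format VG.* Let $D=d^\kappa$ with $1/(2+\eta)<\kappa<1/2$. On $[0,1]$, choose a smooth $\omega''$ with values in $[0,0.69]$, symmetric about $3/4$, supported in $[1/2,1]$, and with integral $1/3$. With $\omega(0)=\omega'(0)=0$, we get $\omega(1)=1/12$ and $\omega'(1)=1/3$. Extend $\omega$ so that $-b/2\le\omega''\le0.7$.

Reply at $x+d$ with the admissible function $g_\varepsilon-\theta\omega_d$. The interpolant becomes $\mu-\theta\Psi$, where $\Psi$ has zero replies on $X_0$ and those of $\Pi_d(\cdot-x)$ at $x$ and $x+d$. Lemma 2 gives $\|\Psi\|\le C/d$. By (K2), $|\Psi'(x+t)-\Pi_d'(t)|\le Ct^{2+\eta}/d$ for $t\ge d$. Thus
$$S_\theta(u)=L(u)+\theta\big[(3u^2-u)/6+o(u^2)\big].$$

*Format G.* Let $D=d^{2/3}\log(1/d)$. Choose compactly supported $\omega,\tilde\omega$ such that

- $\omega'(u)=u/2$ on $[0,3]$, and $-b/2\le\omega''\le0.51$;
- $\tilde\omega'(0)=0$, $\tilde\omega'(u)=(u-1)/5$ on $[1,3]$, and $-b/2\le\tilde\omega''\le0.21$.

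Reply with the admissible function $g_\varepsilon-\omega_d-\theta\tilde\omega_d$. The reply at $x+d$ does not depend on $\theta$. By Lemma 2 and (K2), it turns the iteration map into $L(u)+u/2+O(d)$ on $[1,3]$. The following iterates therefore lie in $[1.4,2.2]$.

On this interval $\sigma_X\asymp d^2$, by (1) and Lemma 2 with $\Pi'=t(t-d)$. So the next query occurs at some $u=v\in[1.4,2.2]$, when the threshold is of order $d^2$. After it, the interpolants of $\omega_d$ and $\tilde\omega_d$ have norms $O(1)$ and $O(1/d)$. Applying (K2) with three zeros gives
$$S_\theta(u)=L(u)+\frac u2+o(u)+\theta\Big[\frac{u(u-1)}{5v}+o(u^2)\Big].$$

**Step 4: reaching $x+D$ without a query.** In both formats, for small $d$ and $1\le u\le U$,
$$S_\theta(u)\ge1+\theta u^2/12,\qquad S_1(u)\ge u+u^2/300.\tag{10}$$
The second bound follows from (9) and the inequalities
$$1-\tfrac76u+\tfrac12u^2\ge\tfrac{23}{144}u^2,\qquad1-\tfrac{13}{22}u+\tfrac1{11}u^2\ge\tfrac7{1936}u^2.$$
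Moreover, $S_\theta$ maps $[1,3]$ into itself if $\theta\le1/4$.

Let $u_j(\theta)$ be the orbit under $S_\theta$ of the last query point. By (10), the orbit for $\theta=1$ passes $U$ within $J=O(\log\log(1/d))$ steps. The function $\max_{j\le J}u_j(\theta)$ is continuous, and is at most 3 for $\theta\le1/4$. Fix $\theta>1/4$ at which it equals $U$.

This orbit hits $U$ exactly. By (10), its earlier points lie in $[1,\sqrt{48U}]$. At those points, (1) bounds $\sigma_X$ by $CdD$ in format VG and by $C(dD)^{3/2}$ in format G. For $J+2$ iterations, the threshold remains $d^{1+o(1)}$ in format VG and $d^{2+o(1)}$ in format G. No query is therefore made before the algorithm reaches $x+D$.

**Step 5: the large step.**

*Format VG.* If $x+D$ is not queried, (10) puts the next iterate beyond $x+D^2/(48d)$. This tends to infinity because $\kappa<1/2$.

If it is queried, reply again with $g_\varepsilon-\theta\omega_d$, which equals $\mu$ near $x+D$. The interpolant becomes $\mu-\theta\Psi$, with $\Psi$ as in Lemma 4. By (9), the next iterate lies in $[x+bD,x+5bD]$. It is not queried, since there $\sigma_X\le CD^{2+\eta}$ and $\kappa(2+\eta)>1$. By Lemma 4 and the choice of $b$, the following iterate exceeds $x+b^2D^2/(24d)$. This also tends to infinity.

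*Format G.* Lemma 2 with $\Pi'=t(t-d)(t-vd)$ gives $\sigma_X(x+D)\ge cD^3\gg d^2$, so this point is queried. Since $\eta>3/5$, we can choose $\kappa$ with
$$2/(3+\eta)<\kappa<5/9.$$
Put $D_1=d^\kappa$ and $t_1=\sqrt{dD_1}$, so that $d\ll t_1\ll D\ll D_1$.

Reply that the proximal map sends $x+D$ to $x+t_1$. An admissible function with this reply is obtained by changing the proximal map only on $[x+3d,x+2D]$. Indeed, the required mean slopes on the two sides of $x+D$ lie in $(0,9b]$.

Write the new interpolant as $\mu-\Psi$, so that $\Psi'(x+D)=O(D)$. The cubic interpolating $\Psi'(x+t)$ at $t=0,d,vd,D$ is
$$\Lambda(t)=\frac t2+c_2\,t(t-d)-(1+o(1))\frac{c_2}D\,t(t-d)(t-vd),\qquad c_2=\frac\theta{5vd}.$$
Lemma 2 and (K2) give
$$|\Psi'(x+t)-\Lambda(t)|\le C(t+D)^{3+\eta}/(dD)\qquad(t\ge0).$$
At $t_1$ we have $\Lambda(t_1)\sim c_2t_1^2\asymp D_1$, while the remainder is $O(D^{2+\eta}/d)=o(D_1)$. The model therefore sends $x+t_1$ to a point $x+t_2$ with $t_2\asymp D_1$.

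Neither point is queried, since $\sigma_X\le CD_1^{3+\eta}$ at both and $\kappa(3+\eta)>2$. At the second point,
$$-\Psi'(x+t_2)\sim c_2t_2^3/D\asymp d^{3\kappa-5/3}/\log(1/d)\to\infty.$$
Hence the next iterate tends to $-\infty$.

In both formats, a small enough $\varepsilon$ produces an iterate outside $[-R,R]$. The iterate moves after each query in Steps 2–5, so no replied derivative is zero. □

### 5.3. Unboundedness of the Iterates

**Theorem 4.** *Let $3<\nu\le\infty$ in format VG, or $23/5<\nu\le\infty$ in format G. For all $p$, $\alpha$ and $\tau_0$, there is a sharing problem with one agent, $h=0$ and size $B\le2$ such that:*

1. *the cost $f$ is $\frac13$-strongly convex and, in format VG, has a Lipschitz gradient;*
2. *exact ADMM satisfies $|x^{k+1}-x^*|\le\frac34|x^k-x^*|$;*
3. *STEP-GP satisfies $\limsup_k|x^k|=\infty$.*

*Proof:* The iterate stays at 1 until the first query, which we answer with the reply of $z^2/4$. Applying Lemma 5 with $R\to\infty$ gives nested histories, fitted by admissible functions $g_j$. We may assume $g_j(1)=1/4$ and $g_j'(1)=1/2$.

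By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a function $g$ that fits every reply. The function $F(z)=g(z_1)+|z_\perp|^2/4$ is $\frac14$-strongly convex. Its gradient is 1-Lipschitz, and $(1-b)$-Lipschitz in format VG.

Hence $F$ is the Moreau envelope of $f=(F^*-\frac12|\cdot|^2)^*$, where the star denotes convex conjugation. This $f$ satisfies statement 1. Exact ADMM iterates $I-\nabla F$, which gives statement 2. The normalization at 1 gives $B\le2$.

STEP-GP is deterministic, so its run on $f$ contains all the constructed histories. This proves statement 3. □

### 5.4. Remark on a Safeguard

A simple version of the feasible set in [2] restores convergence for every finite $\nu>1$. Let $x$ be the stored point nearest to $z$. Project the prediction onto the ball with center $\nabla F_i(x)$ and radius $|z-x|$, which contains $\nabla F_i(z)$.

By (K3), $\sigma_X(z)\ge c\min(1,|z-x|)^{\nu-1}$. The error at an unqueried point is therefore $O(\tau_k^{1/(\nu-1)})$ for large $k$. Theorem 1 then gives convergence in both formats, for every $\tau_0$.

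## 6. Conclusion

With values and gradients, STEP-GP converges on all convex sharing problems of a given size when $\nu<3$ and the initial threshold is small. When $\nu>3$, no geometric schedule has this property. Among the usual kernels, Matérn $3/2$ and $5/2$ are thus safe, while Matérn $7/2$ and the squared exponential are not. Matérn $5/2$ also has the logarithmic query bound of Theorem 3. For a scalar variable, discarding the values raises the critical smoothness to $23/5$.

The results assume fixed hyperparameters and unquantized replies. We have not settled the critical values themselves, nor gradient-only replies with $p\ge2$ and $3\le\nu\le23/5$.

## References

[1] A. Duarte, T. X. Nghiem, S. Wei, On the convergence of the Structural Estimation of Proximal Operator with Gaussian Processes (STEP-GP) method with adaptive quantization for communication-efficient distributed optimization, technical note (2023).

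[2] G. Stathopoulos, C. N. Jones, Communication reduction in distributed optimization via estimation of the proximal operator, arXiv:1803.07143 (2018).

[3] T. X. Nghiem, G. Stathopoulos, C. N. Jones, Learning proximal operators with Gaussian processes, in: Allerton Conference on Communication, Control, and Computing, 2018.

[4] A. Duarte, T. X. Nghiem, S. Wei, Optimal querying for communication-efficient ADMM using Gaussian process regression, Franklin Open (2024).

[5] A. Duarte, T. X. Nghiem, S. Wei, Communication-efficient ADMM using quantization-aware Gaussian process regression, EURO J. Comput. Optim. (2024).

[6] A. Duarte, T. X. Nghiem, S. Wei, Communication-efficient ADMM using Gaussian process regression and fully adaptive uniform quantization, Franklin Open (2026).

[7] F. J. Narcowich, J. D. Ward, H. Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, Constr. Approx. 24 (2006).

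[8] G. Wynne, F.-X. Briol, M. Girolami, Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness, J. Mach. Learn. Res. 22 (2021).

[9] T. Ehring, M.-P. Vogel, B. Haasdonk, Escaping the native space of Sobolev kernels by interpolation, arXiv:2512.07262 (2025).

[10] D. Yarotsky, Examples of inconsistency in optimization by expected improvement, J. Global Optim. 56 (2013).

[11] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934).

[12] A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] T. A. Driscoll, B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, Comput. Math. Appl. 43 (2002).

[14] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013).

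[15] J. Eckstein, D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992).

[16] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
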